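\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sd}{sd}

\title{How Many Inner Transitions Does a\\ Dynamic Convex Risk Measure Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-sensitive critic can estimate each one-step risk from $M$ simulated transitions. Regression averages out the noise of these estimates, but their bias remains and propagates backward in time. We determine how large $M$ must be as the horizon $T$ grows and the total cost stays bounded. For every law-invariant convex risk measure, we reduce the worst-case bias to a one-period quantity, with universal constants. Every coherent risk measure other than the expectation needs at least of order $\sqrt T$ transitions, and the conditional value-at-risk (CVaR) needs of order $T^2$. For convex risk measures, a single $M$ can serve all horizons, and we characterize the divergence penalties for which this happens. Adding an entropy penalty of weight $\beta$ to the CVaR changes its requirement from $T^2$ to $\min\{T,1/\beta\}^2$.
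\end{abstract}

\noindent\textbf{Keywords:} Reinforcement Learning $\cdot$ Dynamic Risk Measures $\cdot$ Nested Simulation $\cdot$ Mini-Batch Risk Mappings $\cdot$ Horizon-Free Bounds

\section{Introduction}

In reinforcement learning (RL), a critic evaluates a policy by regressing on sampled targets. A risk-neutral critic needs only one transition per visited state, since one transition gives an unbiased target. A risk measure is a nonlinear function of the transition law, so its sample version is usually biased.

\citet{CJ} solve RL problems with dynamic convex risk measures by \emph{nested simulation}. At each visited state they draw $M$ inner transitions and use the risk of this sample as the regression target. Their experiments use $M=1{,}000$ and at most ten periods. They compare the expectation, the CVaR, and a CVaR with an entropy penalty, which is convex but not coherent.

More episodes or larger networks do not remove the bias caused by a finite $M$. We ask whether $M$ has to grow with the horizon. To separate the length of a problem from the size of its costs, we assume that the total cost of an episode lies in $[0,D]$. The answer distinguishes convex risk measures from coherent ones.

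Our contributions are the following: (i) we prove a two-sided comparison theorem for any two dynamic risk measures built from law-invariant convex one-step maps; (ii) we show that every coherent risk measure except the expectation needs $M\gtrsim\sqrt T$, and that this exponent is attained; (iii) we show that the CVaR needs $M\gtrsim T^2$, even when the target is replaced by any translation-equivariant statistic that stays within the range of the sample; (iv) we give a necessary and sufficient condition on a divergence penalty for $M$ to be independent of $T$; and (v) we find the sharp order for the penalized CVaR. Table~\ref{tab} collects the main cases. Its last row shows a computational benefit of the penalized CVaR that neither of its two ingredients has alone.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
One-step risk measure & Inner transitions needed\\
\midrule
Any coherent one except the expectation & at least of order $\sqrt T$\\
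Mean--Gini & of order $\sqrt T$\\
Mean--CVaR & of order $T$\\
CVaR & of order $T^2$\\
Entropic, penalty weight $\beta$ & bounded in $T$, exponential in $D/\beta$\\
Penalized CVaR, penalty weight $\beta$ & of order $\min\{T,D/\beta\}^2$\\
\bottomrule
\end{tabular}
\caption{Number of inner transitions that keeps the worst-case bias below a fixed small fraction of $D$. In the last two rows, $\beta/D$ is small.}
\label{tab}
\end{table}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:risk} fixes notation. Section~\ref{sec:setup} states the problem and proves the comparison theorem. Sections~\ref{sec:coh} and~\ref{sec:div} treat coherent and divergence risk measures, Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:disc} discusses limitations.

\section{Related Work}\label{sec:rel}

The closest work concerns \emph{mini-batch risk mappings}. \citet{KR} observe that the expected risk of a sample is itself a risk mapping. This construction is developed by \citet{DR} and \citet{RY}, and used in recent learning algorithms by \citet{RZ} and \citet{PR}. These algorithms adopt the mini-batch mapping as their objective. We study how far its iterates are from those of the intended risk measure.

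For a single period, \citet{BT} give nonasymptotic rates for \emph{plug-in estimators} of risk measures. Adding a one-period error of order $M^{-1/2}$ over time gives the sufficient condition $M\gtrsim T^2$. Sampling errors in risk-aware dynamic programming are bounded by \citet{YHX}, and \citet{DKZ} study the sample complexity of the iterated CVaR with a generative model. Their guarantees concern discounted problems, include statistical fluctuation as well as bias, and deteriorate with the effective horizon. We know of no earlier result that identifies the growth of the nested-simulation bias with the horizon, or decides when there is no growth.

\citet{IPS} compare a dynamic coherent risk measure with a static one on a given scenario tree, and show that computing the best comparison factor is NP-hard in general. We compare two dynamic risk measures in the worst case over all trees.

Our normalization of costs comes from the study of \emph{horizon-free} risk-neutral RL \citep{JA}. Our upper bound extends the total-variance argument of \citet{AMK} by also budgeting for the convex penalty. We write it with a special function, as in Burkholder's method \citep[see][]{Os}.

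Finally, nested simulation can be avoided for some risk measures by using \emph{elicitability} \citep{CJC,LD}. Our lower bounds do not apply to such critics.

\section{Risk Measures}\label{sec:risk}

\subsection{Static Setting}

We work with bounded random costs on a standard atomless probability space. A \emph{risk measure} is a law-invariant, monotone, translation invariant and convex map $\rho:L^\infty\to\RR$ with $\rho(0)=0$. It is \emph{coherent} if it is also positively homogeneous. We apply $\rho$ to random variables and to laws interchangeably.

Every risk measure has the Fatou property \citep{JST}, so it is a Borel function of the law. It has the representations \citep[Chapter 4]{FS}
\begin{equation}\label{eq:dual}
\rho(Z)=\sup_\xi\big\{\E^\xi[Z]-\rho^*(\xi)\big\}
=\sup_\xi\Big\{\int_0^1 q_\xi(u)q_Z(u)\,du-\rho^*(\xi)\Big\}.
\end{equation}
Here $\xi$ ranges over probability densities, $\E^\xi[Z]=\E[\xi Z]$, $q$ denotes a quantile function, and $\rho^*\ge0$ is the conjugate. The \emph{risk envelope} is $\{\xi:\rho^*(\xi)<\infty\}$. If $\rho$ is coherent, then $\rho^*$ vanishes on its envelope.

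\begin{definition}
Let $\psi:\RR\to[0,\infty)$ be convex, with $\psi(0)=0$ and $z+\psi(z)$ nondecreasing. The associated \emph{divergence risk measure}, or optimized certainty equivalent \citep{BTT}, is
\[
\rho(Z)=\E[Z]+R(Z),\qquad R(Z)=\min_{\lambda\in\RR}\E[\psi(Z-\lambda)].
\]
Its conjugate is $\rho^*(\xi)=\E[\psi^*(\xi-1)]$, where $\psi^*$ is the convex conjugate of $\psi$.
\end{definition}

We call $R(Z)$ the \emph{premium}. The minimum is attained between the essential infimum and supremum of $Z$, and we always choose a minimizer there. The distance between these two numbers is denoted $\osc Z$. The CVaR at level $\alpha\in(0,1)$ corresponds to $z+\psi(z)=z_+/\alpha$. All three risk measures in the experiments of \citet{CJ} are divergence risk measures.

\subsection{Dynamic Setting}

A \emph{problem} consists of a Markov decision process with $T$ periods on standard Borel spaces, a randomized Markov policy, and an initial state. The costs $c_t=c(s_t,a_t,s_{t+1})$ are bounded and may have either sign. Time is part of the state. Following \citet{Ru} and \citet{CJ}, the value function is
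\[
V^\rho_T=0,\qquad V^\rho_t(s)=\rho\big(c_t+V^\rho_{t+1}(s_{t+1})\bigm| s_t=s\big).
\]
We write $V_0^\rho$ for the value at the initial state. For two risk measures $\rho$ and $\sigma$, let
\[
\Delta_{T,D}(\rho,\sigma)=\frac1D\,\sup\big(V_0^\rho-V_0^\sigma\big)\in[0,1],
\]
where the supremum is over all $T$-period problems with $\sum_t c_t\in[0,D]$ almost surely. By translation invariance, any interval of length $D$ gives the same number.

\section{Problem Setup}\label{sec:setup}

Let $Z_1,\dots,Z_M$ be independent copies of $Z$, and define
\[
\rho_M(Z)=\E\Big[\rho\Big(\frac1M\sum_{i=1}^M\delta_{Z_i}\Big)\Big],\qquad b(Z)=\rho(Z)-\rho_M(Z).
\]
The map $\rho_M$ is again a risk measure \citep[Lemma 3.1]{RY}.

The critic of \citet{CJ} regresses, with a square loss, on the risk of $M$ sampled values of $c_t+V_{t+1}(s_{t+1})$. An exact regression returns the conditional mean of its target. Its fixed point is therefore $V^{\rho_M}$. The largest fraction of the cost range by which this ideal critic understates the risk is
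\[
\Delta^M_{T,D}:=\Delta_{T,D}(\rho,\rho_M).
\]

For divergence risk measures $\rho_M\le\rho$, because the mean of a minimum is at most the minimum of the means. In that case $\Delta^M_{T,D}$ accounts for the whole bias, and it also measures the loss in decisions. A policy that minimizes $V_0^{\rho_M}$ is within $D\Delta^M_{T,D}$ of optimal. Conversely, offering a sure cost just above $V_0^{\rho_M}$ as the only alternative to a given policy shows that this loss can be approached.

\begin{definition}
A risk measure $\rho$ is \emph{horizon-free} if $\lim_{M\to\infty}\sup_T\Delta^M_{T,D}=0$ for every $D>0$.
\end{definition}

Our main tool removes the dynamics from the question. Given $\rho$, $\sigma$ and $D$, call a pair $(Z,\xi)$ \emph{admissible} if
\[
\osc Z\le D,\qquad \sigma(Z)=0,\qquad n(Z,\xi):=\E^\xi[Z]-\rho^*(\xi)>0.
\]
Such a pair satisfies $|Z|\le D$, $\E^\xi[Z]=n+\rho^*(\xi)>0$ and $n\le\rho(Z)$. With $\sup\emptyset=0$, set
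\begin{equation}\label{eq:omega}
\omega_{T,D}(\rho,\sigma)=\sup_{(Z,\xi)\text{ admissible}}\;
\frac{\E^\xi[Z]-\rho^*(\xi)}{D/T+\E^\xi[Z]+\E^\xi[Z^2]/D}.
\end{equation}
The numerator is the discrepancy created in one period. The denominator records the time, drift and variance that the period uses up.

\begin{theorem}[Reduction to one period]\label{thm:comp}
For any risk measures $\rho,\sigma$, any $T\ge1$ and any $D>0$,
\[
\tfrac18\,\omega_{T,D/2}(\rho,\sigma)\;\le\;\Delta_{T,D}(\rho,\sigma)\;\le\;3\,\omega_{T,D}(\rho,\sigma).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
After a change of monetary unit, it suffices to prove $\Delta_{T,1}\le3\omega_{T,1}$ and $\Delta_{T,2}\ge\omega_{T,1}/8$.

\emph{Upper bound.} Let $\delta=\omega_{T,1}$. We may assume $\delta\le1/3$. We claim that
\begin{equation}\label{eq:one}
\rho\big((1-u)Z-\delta Z^2\big)\le\delta/T
\qquad\text{if }\osc Z\le1,\ \sigma(Z)=0,\ u\in[\delta,1].
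\end{equation}
We check each density in \eqref{eq:dual}. If $(Z,\xi)$ is admissible, its term is $n-u\E^\xi[Z]-\delta\E^\xi[Z^2]$, which is at most $\delta/T$ by \eqref{eq:omega}. Otherwise $\E^\xi[Z]\le\rho^*(\xi)$, and the term is nonpositive because $\rho^*\ge0$.

Take a problem with total cost in $[0,1]$ and natural filtration $(\mathcal F_t)$. Put
\[
X_t=\sum_{j<t}c_j+V^\rho_t(s_t),\qquad W_t=\sum_{j<t}c_j+V^\sigma_t(s_t).
\]
Then $X_t=\rho(X_{t+1}\mid\mathcal F_t)$, $W_t=\sigma(W_{t+1}\mid\mathcal F_t)$ and $X_T=W_T$. Both processes take values in $[0,1]$. Let
\[
\phi(w)=w+\delta(2-w-w^2),
\]
so that $w\le\phi(w)\le w+2\delta$ on $[0,1]$. With $Z=W_{t+1}-W_t$,
\[
\phi(W_{t+1})=\phi(W_t)+\big(1-\delta(1+2W_t)\big)Z-\delta Z^2.
\]
Applying \eqref{eq:one} to the conditional law of $Z$ gives $\rho(\phi(W_{t+1})\mid\mathcal F_t)\le\phi(W_t)+\delta/T$. By backward induction, $X_t\le\phi(W_t)+(T-t)\delta/T$. Hence $X_0-W_0\le3\delta$.

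\emph{Lower bound.} Let $(Z,\xi)$ be admissible for $D=1$, and write $m=\E^\xi[Z]$ and $v=\E^\xi[Z^2]$. Let $S$ be a random walk from $0$ with steps distributed as $Z$. Stop it at
\[
\tau=T\wedge\min\{t:|S_t|\ge1/2\}.
\]
Consider the one-action problem whose costs are the steps taken up to $\tau$. Its total cost $S_\tau$ lies in an interval of length $2$, and $V^\sigma\equiv0$.

Let $Q$ make the steps independent, each with the law of $Z$ under $\xi$. Using $\xi$ in \eqref{eq:dual} at each period before $\tau$ gives $V_0^\rho\ge n\,\E^Q[\tau]$. Before $\tau$, the conditional $Q$-mean of $S_{t+1}^2-S_t^2$ is $2mS_t+v\le m+v$. Since $1\le\tau/T+4S_\tau^2$ on every path,
\[
1\le\E^Q[\tau]\,(1/T+4m+4v).
\]
Thus $2\Delta_{T,2}\ge n/\big(4(1/T+m+v)\big)$, and we take the supremum over admissible pairs.
\end{proof}

From now on $\sigma=\rho_M$, so admissible pairs satisfy $n\le b(Z)$. We write $\omega^M_{T,D}$ for \eqref{eq:omega}, and $\omega^M_{\infty,D}$ when the term $D/T$ is deleted. By Theorem~\ref{thm:comp},
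\begin{equation}\label{eq:crit}
\rho\text{ is horizon-free}\iff \lim_{M\to\infty}\omega^M_{\infty,D}=0\ \text{ for every }D>0.
\end{equation}
Throughout, $B_p$ is a Bernoulli variable with mean $p$, and $\hat p$ is the average of $M$ independent copies. To \emph{test} a variable $U$ with a density $\xi$ means to insert $Z=U-\rho_M(U)$ and $\xi$ in \eqref{eq:omega}.

\section{Coherent Risk Measures}\label{sec:coh}

We begin with upper bounds that depend only on the risk envelope. They do not require coherence.

\begin{theorem}[Bounded envelopes]\label{thm:env}
If $\xi\le L$ for all $\xi$ in the risk envelope, then $\Delta^M_{T,D}\le6LT/\sqrt M$. If in addition all of them satisfy $\xi\ge l>0$, then $\Delta^M_{T,D}\le6L\sqrt{T/(lM)}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
We first show $b(Z)\le4L\sd(Z)/\sqrt M$ by a standard empirical-process argument. Assume $\E[Z]=0$, and let $\mu$ and $\hat\mu$ be the true and empirical laws. Each $q_\xi$ in \eqref{eq:dual} is a mixture of indicators of intervals $(u,1]$, with total weight at most $L$. Also $\int_u^1q_Z=\inf_k\{(1-u)k+\E(Z-k)_+\}$. Hence
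\[
|\rho(\mu)-\rho(\hat\mu)|\le L\sup_k\Big|\int(z-k)_+\,d(\mu-\hat\mu)\Big|.
\]
Write $(z-k)_+-(-k)_+=z\theta_k(z)$, where $\theta_k$ is nondecreasing with values in $[0,1]$. By symmetrization, the mean of the supremum is at most $\frac2M\E\sup_k|\sum_i\varepsilon_iZ_i\theta_k(Z_i)|$, with independent random signs $\varepsilon_i$. Sort the sample in decreasing order. By summation by parts, the last supremum is at most the largest absolute partial sum of the $\varepsilon_iZ_i$. Doob's inequality, applied given the sample, bounds its mean by $2\sqrt M\sd(Z)$. This proves the bound on $b$.

Since $\sd(Z)\le D/2$, keeping only $D/T$ in the denominator of \eqref{eq:omega} gives the first claim. If $\xi\ge l$, then
\begin{equation}\label{eq:amgm}
D/T+\E^\xi[Z^2]/D\ge2\sd(Z)\sqrt{l/T},
\end{equation}
which gives the second.
\end{proof}

\begin{theorem}[Coherence forces growth]\label{thm:coh}
Let $\rho$ be coherent and different from the expectation. Then $\kappa:=\sup_p\{\rho(B_p)-p\}$ is positive, and
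\[
\Delta^M_{T,D}\ge\frac1{24}\min\Big\{1,\frac{\kappa\sqrt T}{3M}\Big\}.
\]
Moreover, $\lim_{T\to\infty}\Delta^M_{T,D}=1$ for every fixed $M$.
\end{theorem}

Thus, with $M$ fixed, the critic can report almost the smallest possible cost when the dynamic risk is almost the largest.

\begin{proof}[Proof of Theorem~\ref{thm:coh}]
The envelope contains a nonconstant density $\xi$. The indicator of $\{\xi>1\}$ then has risk larger than its mean, so $\kappa>0$.

Let $g(p)=\rho(B_p)$ and $e(p)=b(B_p)=g(p)-\E[g(\hat p)]$. Suppose $e(p)>0$ and put $d=D/2$. Test $U=dB_p/\sqrt T$ with densities approaching the supremum in \eqref{eq:dual}. Then $n=\E^\xi[Z]\to d\,e(p)/\sqrt T$ and $\E^\xi[Z^2]\le d^2/T$. Theorem~\ref{thm:comp} yields
\begin{equation}\label{eq:binary}
\Delta^M_{T,D}\ge\frac18\cdot\frac{e(p)\sqrt T}{2+e(p)\sqrt T}\ge\frac1{24}\min\{1,e(p)\sqrt T\}.
\end{equation}

To bound $\sup_pe(p)$ from below, we iterate the Bernstein operator \citep{KeR} and use the genealogy of the Wright--Fisher chain \citep{Ki}. Let $p_0=p$, and let $Mp_{j+1}$ be binomial with parameters $(M,p_j)$. Let $\tau$ be the hitting time of $\{0,1\}$.

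Realize the chain by letting each of $M$ individuals, from generation $2$ on, copy the type of a uniformly chosen parent. Going backward, $k$ lineages undergo a merger in one step with probability at least $1-\exp(-k(k-1)/(2M))$. The mean time spent with $k$ lineages is therefore at most $1+2M/(k(k-1))$. A generation with a single ancestor in generation $1$ has only one type. Hence
\[
\E[\tau]\le1+\sum_{k=2}^M\Big(1+\frac{2M}{k(k-1)}\Big)\le3M.
\]
The chain is a martingale, and $g(0)=0$, $g(1)=1$. So $g(p)-p=\E\sum_{j<\tau}e(p_j)\le3M\sup e$. Thus $\sup e\ge\kappa/(3M)$, and \eqref{eq:binary} gives the stated bound.

For the limit, fix $p$ with $e(p)>0$ and reveal one independent copy of $B_p$ per period. Charge $D$ at the end if the frequency of ones is at least $g(p)-e(p)/2$. This cost is increasing in each draw, and both $\rho$ and $\rho_M$ are positively homogeneous. By backward induction, $V_0^\rho$ and $V_0^{\rho_M}$ are its expectations with $p$ replaced by $g(p)$ and by $g(p)-e(p)$, respectively. By the law of large numbers, they tend to $D$ and $0$.
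\end{proof}

The exponents in both theorems are attained. We use the fact that, for $p=\alpha\in(0,1)$,
\begin{equation}\label{eq:clt}
\E(\alpha-\hat p)_+\ge c_\alpha/\sqrt M\qquad\text{for all }M\ge1,
\end{equation}
which follows from positivity and the central limit theorem. Here and below, $c_\alpha$ and $C_\alpha$ are positive constants that depend only on $\alpha$ and may change between occurrences.

\begin{itemize}
\item The \emph{mean--Gini} risk measure is $\E[Z]+\frac14\E|Z-Z'|$, with $Z'$ an independent copy. It is the average of $\E[Z]$ and $\E\max\{Z,Z'\}$, so its densities are at least $1/2$. Its bias is $b(Z)=\E|Z-Z'|/(4M)$, and \eqref{eq:amgm} gives $\omega^M_{T,D}\le\sqrt T/(4M)$. Hence $\Delta^M_{T,D}\asymp\min\{1,\sqrt T/M\}$.
\item For the \emph{mean--CVaR} risk measure $(1-\gamma)\E+\gamma\,\mathrm{CVaR}_\alpha$ with $0<\gamma<1$, we have $e(\alpha)=\frac\gamma\alpha\E(\alpha-\hat p)_+$. Theorem~\ref{thm:env}, \eqref{eq:binary} and \eqref{eq:clt} give $\Delta^M_{T,D}\asymp\min\{1,\sqrt{T/M}\}$.
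\item For the \emph{CVaR}, the case $\beta=0$ of Theorem~\ref{thm:pen} below gives $\Delta^M_{T,D}\asymp\min\{1,T/\sqrt M\}$.
\end{itemize}

One might try to repair the CVaR critic by applying a more conservative risk measure to the sample. This cannot improve the order $T^2$. Call a Borel function $h:\RR^M\to\RR$ a \emph{target rule} if $\min_i z_i\le h(z)\le\max_i z_i$ and $h(z_1+c,\dots,z_M+c)=h(z)+c$. Let $V^h$ be the value function with one-step map $Z\mapsto\E[h(Z_1,\dots,Z_M)]$.

\begin{theorem}[Corrected targets]\label{thm:rule}
Let $\rho=\mathrm{CVaR}_\alpha$. Suppose a target rule $h$, which may depend on $\alpha$, $T$ and $D$, satisfies $|V_0^h-V_0^\rho|\le D/100$ for every $T$-period problem with total cost in $[0,D]$. Then $M\ge c_\alpha T^2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
We may assume that $T$ is large. Let $d=D/2$. Let $k(p)\in[0,1]$ be the mean of $1-h/d$ on $M$ independent copies of $dB_p$. Take $p=\alpha(1-x)$ with $0\le x\le1/T$, and write $k=k(p)$.

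Consider a problem that runs for at most $T'=\min\{T,\lfloor1/k\rfloor\}$ periods. In each period it draws $B_p$, charges $d(B_p-1+k)$, and stops if $B_p=0$. The total cost lies in $[-d,d]$, which we may translate to $[0,D]$. By construction $V^h\equiv0$. While the problem is running, induction gives $V^\rho_t\ge-d$ and
\[
V^\rho_t=d(k-x)+(1-x)V^\rho_{t+1}.
\]
Now $\sum_{t<T'}(1-x)^t\ge T'/2\ge1/\big(4(1/T+k)\big)$. The hypothesis therefore implies
\begin{equation}\label{eq:kx}
|k(p)-x|\le0.08\,\big(1/T+k(p)\big).
\end{equation}

Set
\[
p_0=\alpha,\quad p_1=\alpha(1-1/T),\quad H=\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)},\quad p_*=\sqrt{p_0p_1}/H.
\]
Then $H=1-O(T^{-2})$ and $p_*=\alpha(1-1/(2T))+O(T^{-2})$. For large $T$, \eqref{eq:kx} gives
\[
k(p_0)\le0.09/T,\qquad k(p_1)\le1.2/T,\qquad k(p_*)\ge0.38/T.
\]
The probability of any sample under $p_*$ is $H^{-M}$ times the geometric mean of its probabilities under $p_0$ and $p_1$. Since $1-h/d\ge0$, the Cauchy--Schwarz inequality gives $k(p_*)^2\le H^{-2M}k(p_0)k(p_1)$. Thus $H^{-2M}\ge4/3$, and so $M\ge c_\alpha T^2$.
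\end{proof}

\section{Divergence Risk Measures}\label{sec:div}

For a convex risk measure, the term $\E^\xi[Z]$ in the denominator of \eqref{eq:omega} is at least the penalty $\rho^*(\xi)$. The bias cannot accumulate if it is small compared with this penalty and the variance. We now determine exactly when that is so.

\begin{theorem}[Horizon-free divergence risk measures]\label{thm:div}
Let $\rho$ be a divergence risk measure different from the expectation, and let $\Psi(z)=\psi(z)+\psi(-z)+z^2$. Then $\rho$ is horizon-free if and only if the following three conditions hold:
\begin{itemize}
\item[(C1)] $\psi(z)>0$ for all $z\ne0$;
\item[(C2)] for every $\eta>0$ there is $K$ such that $\psi(z)\le K\psi(-z/2)+\eta z^2$ for $|z|\le1$;
\item[(C3)] $\limsup_{z\to0}\Psi(z/2)/\Psi(z)<1/2$.
\end{itemize}
\end{theorem}

Conditions (C2) and (C3) are versions of the $\Delta_2$ and $\nabla_2$ conditions from the theory of Orlicz spaces. Condition (C2) also balances gains against losses.

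For example, suppose (C1) holds and $\psi(\pm z)\sim c_\pm z^{q_\pm}$ as $z\downarrow0$, with $c_\pm>0$. Then $\rho$ is horizon-free exactly when $q_+=q_->1$ or $\min\{q_+,q_-\}>2$. So the exponents $(3/2,3/2)$ pass, although the premium of a small risk is then much larger than its variance. The exponents $(2,3)$ fail, although the premium is then at most a multiple of the variance. Differentiability and symmetry together are not enough either, since $\psi(z)=|z|/\log(1/|z|)$ near $0$ violates (C3).

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Write $R_M(Z)=\rho_M(Z)-\E[Z]\ge0$. We first record what (C1) and (C2) imply.

\begin{lemma}\label{lem:dbl}
Assume (C1) and (C2), and fix a bounded interval. For all $\epsilon,\eta>0$ there is $K$ such that, on this interval,
\begin{equation}\label{eq:bal}
\psi(z)\le K\min\{\psi(\epsilon z),\psi(-\epsilon z)\}+\eta z^2.
\end{equation}
In particular, there is $C$ such that, on this interval,
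\begin{equation}\label{eq:dbl}
\Psi(z)\le C\big(\psi(z)+z^2\big),\qquad\Psi(2z)\le C\Psi(z).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dbl}]
By (C1) and continuity, (C2) extends to every bounded interval. Iterating it with successively smaller tolerances gives $\psi(z)\le K_j\psi((-2)^{-j}z)+\eta z^2$ for every $j\ge1$. Take two consecutive indices with $2^{-j}\le\epsilon$, and use that $\psi$ is monotone on each half-line. This gives \eqref{eq:bal}. The cases $\epsilon=1$ and $\epsilon=1/2$, on a larger interval, give \eqref{eq:dbl}.
\end{proof}

\medskip\noindent\textbf{Necessity.} By \eqref{eq:crit}, $\omega^M_{\infty,D}\to0$ for every $D$. Each condition comes from one test.

\emph{Condition (C1).} The function $\psi$ does not vanish on a half-line, since $\rho$ would then be the expectation. Its zero set $\partial\psi^*(0)$ is therefore a compact interval. Suppose its length $r$ is positive. Then $\psi^*(y)+\psi^*(-y)=ry+o(y)$ as $y\downarrow0$. Fix $y\in(0,1)$ for which this sum is at most $3ry/2$.

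Let $U=\pm r$ with probability $p$ each, and $U=0$ otherwise. A sample that misses one of the values $\pm r$ has premium zero, so $\rho_M(U)=O(p^2)$ as $p\downarrow0$. Test $U$ with $\xi=1+yU/r$. Up to $o(p)$,
\[
n\ge pry/2,\qquad\E^\xi[Z]=2pry,\qquad\E^\xi[Z^2]=2pr^2.
\]
Hence $\omega^M_{\infty,2r}\ge y/(4y+2)$ for every $M$, a contradiction.

\emph{Condition (C2).} Fix $0<|z|\le1$ and let $y=\psi(z)/z\in[-1,\psi(1)]$. Choose $w$ between $0$ and $z$ with $y\in\partial\psi(w)$, and put $x=w+z/2$. Test $U=xB_p$ with the density equal to $1+y$ on $\{B_p=1\}$ and to $1-py/(1-p)$ elsewhere.

By (C1), $\psi^*(u)=o(u)$ at $0$, so $\rho^*(\xi)=p(yw-\psi(w))+o(p)$ as $p\downarrow0$. Choosing $\lambda=z/2$ in samples with exactly one success gives
\[
0\le R_M(U)\le p\big(\psi(w)+M\psi(-z/2)\big)+O(p^2).
\]
Since $\E^\xi[Z]=pyx-R_M(U)$, we obtain, up to $o(p)$,
\[
n\ge p\big(\tfrac12\psi(z)-M\psi(-z/2)\big),\qquad\E^\xi[Z]\le\tfrac32p\,\psi(z),\qquad\E^\xi[Z^2]\le Cpz^2,
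\]
where $C$ depends only on $\psi(1)$. Therefore
\[
\tfrac12\psi(z)-M\psi(-z/2)\le\omega^M_{\infty,2}\big(\tfrac32\psi(z)+Cz^2\big).
\]
Once $\omega^M_{\infty,2}\le\min\{1/6,\eta/(4C)\}$, this gives (C2) with $K=4M$.

\emph{Condition (C3).} Fix $M$ with $\omega^M_{\infty,1}\le1/2$. For $0<z\le1$, write $\psi_\pm=\psi(\pm z)$ and $p=\psi_-/(\psi_++\psi_-)$. Test $U=zB_p$ with the density equal to $1+\psi_+/z$ on $\{B_p=1\}$ and to $1-\psi_-/z$ elsewhere.

The choices $\lambda=0$ and $\lambda=z$ bound the sample premium by $\min\{\hat p\,\psi_+,(1-\hat p)\psi_-\}$. The mean of this minimum is $p\psi_+-(\psi_++\psi_-)\E(\hat p-p)_+$. Conditioning on the first draw and applying Jensen's inequality gives $\E(\hat p-p)_+\ge p(1-p)/M$. Thus
\[
\E^\xi[Z]=p\psi_+-R_M(U)\ge\frac{\psi_+\psi_-}{M(\psi_++\psi_-)}\ge\frac{\min\{\psi_+,\psi_-\}}{2M}.
\]
By the choice of $M$, $\E^\xi[Z]\le2\rho^*(\xi)+z^2$, whether or not the pair is admissible.

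Next, $\psi^*(\pm\psi_\pm/z)$ is the maximum of $u\mapsto u\psi_\pm-\psi(\pm uz)$. This function is concave and vanishes at $0$ and $1$, so its maximum is at most twice its value at $1/2$. With $\Gamma=\Psi(z)-2\Psi(z/2)$, this gives $0\le\rho^*(\xi)\le\Gamma-z^2/2$. Hence $\min\{\psi_+,\psi_-\}\le4M\Gamma$ and $z^2\le2\Gamma$. By \eqref{eq:dbl}, $\Psi(z)\le C(4M+2)\Gamma$, which implies (C3).

\medskip\noindent\textbf{Sufficiency.} Fix $D$. Below, $C$ depends only on $\psi$ and $D$. By convexity and nonnegativity of $\psi$,
\begin{equation}\label{eq:sub}
r|y|\le\Psi(|u|+r)\qquad\text{for }y\in\partial\psi(u),\ r>0.
\end{equation}

\emph{Step 1: localizing the minimizer.} For every $\eta>0$ there is $K\ge1$ such that
\begin{equation}\label{eq:pt}
\psi(z)-\psi(z-\lambda)\le\eta\Psi(z)+\psi(-\lambda/2)\Big(K\frac{|z|}{|\lambda|}-1\Big),
\qquad|z|\le D,\ 0<|\lambda|\le D.
\end{equation}
Indeed, for $z\ne0$, \eqref{eq:sub} and \eqref{eq:dbl} bound the left side by $C\Psi(z)|\lambda|/|z|$. Put $\epsilon=\min\{1,\eta/C\}$. Then \eqref{eq:pt} holds whenever $|\lambda|\le\epsilon|z|$. If $|\lambda|>\epsilon|z|$, use \eqref{eq:bal} with $\epsilon/2$, followed by convexity, to get
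\[
\psi(z)\le K'\epsilon\,\frac{|z|}{|\lambda|}\,\psi(-\lambda/2)+\eta z^2.
\]
Also $\psi(z-\lambda)\ge\psi(-\lambda/2)(1-2|z|/|\lambda|)$, by monotonicity if $|z|\le|\lambda|/2$ and trivially otherwise. So $K=K'\epsilon+2$ works.

For a law $\nu$ on $[-D,D]$, let
\[
F_\nu(\lambda)=\int\psi(z-\lambda)\,d\nu,\qquad a_\nu=\int|z|\,d\nu,\qquad J_\nu=\int\Psi\,d\nu.
\]
Integrating \eqref{eq:pt} gives
\begin{equation}\label{eq:loc}
F_\nu(\lambda)\ge F_\nu(0)-\eta J_\nu\qquad\text{if }Ka_\nu\le|\lambda|\le D.
\end{equation}
Consequently,
\begin{equation}\label{eq:loc2}
R(\nu)\ge\min_{|\lambda|\le\min\{Ka_\nu,D\}}F_\nu(\lambda)-\eta J_\nu.
\end{equation}

In Steps 2 and 3, $U$ is nonconstant with $\E[U]=0$ and $\osc U\le D$. The symbols $F$, $a$ and $J$ refer to its law.

\emph{Step 2: the size of the premium.} Let $\lambda$ attain the minimum in \eqref{eq:loc2}. Since $\Psi$ is even and convex, Jensen's inequality gives $\Psi(2\lambda)\le\E\Psi(2(U-\lambda))$. By convexity and \eqref{eq:dbl},
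\[
J\le\E\Psi\big(2(U-\lambda)\big)\le C\big(F(\lambda)+\E(U-\lambda)^2\big)\le C\big(R(U)+\eta J+(1+K^2)\E[U^2]\big).
\]
Taking $\eta=1/(2C)$ and enlarging the constant yields
\begin{equation}\label{eq:size}
J\le C\big(R(U)+\E[U^2]\big).
\end{equation}

\emph{Step 3: a relative bound on the bias.} We show that
\begin{equation}\label{eq:rel}
b(U)\le\epsilon_MJ,\qquad\text{where }\epsilon_M\to0\text{ does not depend on }U.
\end{equation}
Take any $\eta$ and the corresponding $K$. Let $\lambda_0$ be the projection of a minimizer of $F$ onto $[-Ka,Ka]$. There is a function $Y$ of $U$ with
\[
Y\in\partial\psi(U-\lambda_0),\qquad Ka\,|\E[Y]|\le\eta J.
\]
If $\lambda_0$ is the minimizer itself, a convex combination of the one-sided derivatives has mean zero. Otherwise $|\lambda_0|=Ka\le D$. By convexity and \eqref{eq:loc}, the slope of $F$ at $\lambda_0$, on the side facing $0$, then has absolute value at most $(F(0)-F(\lambda_0))/(Ka)\le\eta J/(Ka)$.

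Let $\hat\nu$ be the empirical law of $U_1,\dots,U_M$, and let bars denote sample means. By convexity, $F_{\hat\nu}(\lambda)\ge F_{\hat\nu}(\lambda_0)-|\lambda-\lambda_0||\bar Y|$. So \eqref{eq:loc2} gives
\[
R(\hat\nu)\ge F_{\hat\nu}(\lambda_0)-K(a_{\hat\nu}+a)|\bar Y|-\eta J_{\hat\nu}.
\]
Take expectations, and use $F(\lambda_0)\ge R(U)$ and exchangeability:
\begin{equation}\label{eq:b1}
b(U)\le3\eta J+K\,\E\big[(|U_1|+a)\,|\bar Y-\E[Y]|\big].
\end{equation}

For $N\ge K$, split $Y=Y'+Y''$ with $Y'=Y\mathbf 1_{\{|U|\le Na\}}$. By \eqref{eq:sub}, \eqref{eq:dbl} and Jensen's inequality,
\[
a|Y'|\le\Psi(3Na)\le C_N\Psi(a)\le C_NJ,\qquad|UY''|\le\Psi(3U)\le C\Psi(U),
\]
where $C_N$ depends also on $N$. In particular $a\E|Y''|\le CJ/N$. Conditionally on $U_1$, the mean of $|\bar Y-\E[Y]|$ is at most
\[
3\|Y'\|_\infty/\sqrt M+|Y_1''|/M+2\E|Y''|.
\]
Substituting in \eqref{eq:b1},
\[
b(U)\le\Big(3\eta+K\Big(\frac{6C_N}{\sqrt M}+\frac{2C}M+\frac{4C}N\Big)\Big)J.
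\]
Letting $M\to\infty$, then $N\to\infty$, then $\eta\to0$ proves \eqref{eq:rel}.

\emph{Step 4: comparison with the penalty.} By (C3), there is $\theta<1$ with $\Psi(z/2)\le\theta\Psi(z)/2$ on $[-D,D]$. Away from $0$, this uses $\Psi(z)-2\Psi(z/2)\ge z^2/2$. In particular $\psi(z)=o(z)$ at $0$, so $\psi^*(-1/2)>0$.

Let $(Z,\xi)$ be admissible and put $U=Z-\E[Z]$. Since $\rho_M(Z)=0$ and $\E^\xi[Z]>0$, we have $R_M(U)=-\E[Z]\le\E^\xi[U]$. For every integer $j\ge1$, \eqref{eq:dual} and $\rho(2^{-j}U)\le\E\Psi(2^{-j}U)$ give
\[
R_M(U)\le2^j\big(\rho(2^{-j}U)+\rho^*(\xi)\big)\le\theta^jJ+2^j\rho^*(\xi).
\]
Insert this and \eqref{eq:rel} into \eqref{eq:size}. For a fixed large $j$ and all large $M$, the multiples of $J$ on the right can be absorbed. This leaves $J\le C(\rho^*(\xi)+\E[U^2])$. Moreover,
\[
\E[U^2]\le\E[Z^2]\le2\E^\xi[Z^2]+D^2\,\PP(\xi<1/2)\le2\E^\xi[Z^2]+\frac{D^2\rho^*(\xi)}{\psi^*(-1/2)}.
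\]
Since $\rho^*(\xi)\le\E^\xi[Z]$, we conclude that
\[
n\le b(U)\le\epsilon_MJ\le C\epsilon_M\big(\E^\xi[Z]+\E^\xi[Z^2]/D\big).
\]
Thus $\omega^M_{\infty,D}\le C\epsilon_M\to0$, and \eqref{eq:crit} completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

For smooth $\psi$, the following lemma gives explicit rates. Given $Z$, let $\lambda$ minimize $\E[\psi(Z-\lambda)]$ and put $Y=\psi'(Z-\lambda)$, so that $\E[Y]=0$. Let
\[
\hat F(u)=\frac1M\sum_i\psi(Z_i-u),\qquad G=\hat F(\lambda)-\min\hat F.
\]
Then $\hat F'(\lambda)=-\bar Y$ and $b(Z)=\E[G]$.

\begin{lemma}\label{lem:smooth}
Suppose $\psi'$ is $A$-Lipschitz, and $b(Z)\le\epsilon\,\E[Y^2]$ whenever $\osc Z\le D$. Then $\Delta^M_{T,D}\le12A\epsilon$ for every $T$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Smoothness gives $\psi(u)+\psi^*(y)-uy\ge(y-\psi'(u))^2/(2A)$. Let $(Z,\xi)$ be admissible and write $b=b(Z)=\rho(Z)$. Take $y=\xi-1$, first with $u=Z-\lambda$ and then with $u=0$. Taking expectations gives
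\[
\E(\xi-1-Y)^2\le2A(b-n),\qquad\E(\xi-1)^2\le2A\rho^*(\xi).
\]
Hence $\E[Y^2]\le4A(b+\rho^*(\xi))$. The ratio in \eqref{eq:omega} is then at most
\[
\frac n{n+\rho^*(\xi)}\le\frac b{b+\rho^*(\xi)}\le4A\epsilon,
\]
and Theorem~\ref{thm:comp} applies.
\end{proof}

\subsection{Entropic Example}

Suppose $0<A_0\le\psi''\le A$ on $[-D,D]$. Values of $\psi$ outside this interval do not affect $\Delta^M_{T,D}$, so we may extend $\psi$ linearly there. Strong convexity gives $G\le\bar Y^2/(2A_0)$, and Lemma~\ref{lem:smooth} yields
\[
\sup_T\Delta^M_{T,D}\le\frac{6A}{A_0M}.
\]
For the entropic risk measure $\beta\log\E[e^{Z/\beta}]$, this bound is $6e^{2D/\beta}/M$.

Exponential dependence on $D/\beta$ is unavoidable even for one period, as is familiar from importance sampling \citep{CD}. Indeed, with $p=e^{-D/(2\beta)}$ we have $\rho(DB_p)\ge D/2$ and $\rho_M(DB_p)\le DMp$.

\subsection{Penalized CVaR Example}

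The penalized CVaR of \citet{CJ} is
\[
\rho(Z)=\sup_{0\le\xi\le1/\alpha}\big\{\E^\xi[Z]-\beta\,\E^\xi[\log\xi]\big\}.
\]
For $\beta>0$, it is the divergence risk measure with $1+\psi'(z)=\min\{e^{z/\beta},1/\alpha\}$. It is horizon-free by Theorem~\ref{thm:div}. The next result shows that the cap on $\xi$ also removes the exponential cost of the entropic example.

\begin{theorem}[Penalized CVaR]\label{thm:pen}
Let $\alpha\in(0,1)$, $\beta\ge0$ and $T_\beta=\min\{T,D/\beta\}$, where $D/0=\infty$. Then
\[
\Delta^M_{T,D}\le C_\alpha\Big(\frac{T_\beta}{\sqrt M}+\frac1M\Big).
\]
If $\beta\le c_\alpha D$ and $M\le e^{D/(4\beta)}$, then also
\[
\Delta^M_{T,D}\ge c_\alpha\min\Big\{1,\frac{T_\beta}{\sqrt M}\Big\}.
\]
\end{theorem}

Thus, for a fixed small accuracy $\varepsilon$ and all sufficiently small $\beta/D$, the least $M$ with $\Delta^M_{T,D}\le\varepsilon$ is of order $T_\beta^2/\varepsilon^2$.

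\begin{proof}[Proof of Theorem~\ref{thm:pen}]
\emph{Upper bound.} Theorem~\ref{thm:env} gives the bound with $T$ in place of $T_\beta$. It remains to prove it with $D/\beta$, for $\beta>0$. Here $\psi'$ is $1/(\alpha\beta)$-Lipschitz and $|Y|\le1/\alpha$. Convexity always gives $G\le D|\bar Y|$.

Choose $r\in(0,1/2]$ with $(1+r)e^r\le1/\alpha$, and let $\hat v=\frac1M\sum_iY_i^2$. If $|Y_i|\le r$ and $|u-\lambda|<r\beta$, then
\[
\psi''(Z_i-u)=(1+Y_i)\,e^{(\lambda-u)/\beta}/\beta\ge1/(4\beta).
\]
Suppose $\hat v\le r^2/64$. Then at least half of the indices satisfy $|Y_i|\le r$, so $\hat F''\ge1/(8\beta)$ almost everywhere within distance $r\beta$ of $\lambda$. Also $|\bar Y|\le r/8$, so $\hat F$ has a minimizer within that distance. Hence $G\le4\beta\bar Y^2$. Combining the two bounds on $G$, we have in all cases
\[
G\le4\beta\bar Y^2+64r^{-2}D\,|\bar Y|\,\hat v.
\]
Now $\E[\bar Y^2]=\E[Y^2]/M$. Conditioning on $Y_1$ gives
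\[
\E\big[|\bar Y|\hat v\big]=\E\big[Y_1^2|\bar Y|\big]\le\frac{2\,\E[Y^2]}{\alpha\sqrt M}.
\]
Lemma~\ref{lem:smooth} therefore applies with $\epsilon=4\beta/M+C_\alpha D/\sqrt M$ and $A=1/(\alpha\beta)$.

\emph{Lower bound.} Let $d=D/2$, $z_\alpha=\beta\log(1/\alpha)$ and $\lambda_0=d-z_\alpha$. For $c_\alpha$ small enough, $\lambda_0\ge d/2$. Test $U=dB_\alpha$ with $\xi=B_\alpha/\alpha$. Then $\rho^*(\xi)=z_\alpha$ and $n=\lambda_0-\rho_M(U)$.

The function $\ell(z)=z+\psi(z)$ equals $\beta(e^{z/\beta}-1)$ for $z\le z_\alpha$, and $\beta(1/\alpha-1)+(z-z_\alpha)/\alpha$ for $z\ge z_\alpha$. For $0<u\le\lambda_0$, the risk of a sample with success frequency $\hat p$ is therefore at most
\[
u+\hat p\,\ell(d-u)+(1-\hat p)\,\ell(-u)\le\lambda_0+\Big(\frac{\hat p}\alpha-1\Big)(\beta+\lambda_0-u)+\beta e^{-u/\beta}.
\]
For $\beta=0$, the same inequality holds without the last term. Take $u=\lambda_0$ if $\hat p\ge\alpha$, and $u=\lambda_0/2$ otherwise. Taking expectations gives
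\[
n\ge\frac{\lambda_0}{2\alpha}\,\E(\alpha-\hat p)_+-\beta e^{-D/(8\beta)}.
\]
The restriction on $M$ bounds the last term by $\beta/\sqrt M$. By \eqref{eq:clt}, we get $n\ge c_\alpha D/\sqrt M$ once $\beta/D$ is small enough.

Under $\xi$, the variable $Z$ equals the constant $n+z_\alpha\le d$. Hence
\[
\omega^M_{T,d}\ge\frac n{d/T+2n+2z_\alpha}\ge c_\alpha\min\Big\{1,\frac T{\sqrt M},\frac D{\beta\sqrt M}\Big\}.
\]
Theorem~\ref{thm:comp} concludes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

Convex risk measures are usually preferred to coherent ones for modeling reasons. Our results add a computational reason. Positive homogeneity lets the bias of nested simulation accumulate over many small risks, so no fixed number of inner transitions works for all horizons. A convex penalty can stop this accumulation. Theorem~\ref{thm:comp} turns the question into a one-period problem for every law-invariant convex risk measure, and Theorem~\ref{thm:div} solves that problem for divergence penalties.

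The results have three limitations. They isolate the bias from inner sampling, and leave aside network approximation, outer sampling and the actor's gradient estimates. They are worst-case statements, so a particular environment may need fewer transitions. They also assume a bounded total cost, which excludes Gaussian models unless costs are truncated.

Two questions remain open. One is the exact growth of $M$ with $T$ for a general divergence risk measure that fails one of (C1)--(C3). The other is whether targets allowed to leave the range of the sample, such as jackknife corrections, can beat $T^2$ for the CVaR while keeping their variance moderate.

\end{document}
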